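# Circulant TSP special cases: Short proofs by detours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beal, Bouabida, Gutekunst, and Rustad determined the optimal cost of symmetric circulant TSP on $p^2$ vertices, for $p$ an odd prime. We give a short, self-contained proof of their theorem. It uses no grid coordinates and solves no congruence: the tour closes because one of the two arcs between two vertices of an odd cycle has odd length. We also give short proofs of their other two theorems, the exact solution of circulant instances with costs in $\{1,2\}$ and the $10/9$ guarantee for Eulerian tours on connected two-stripe instances with nonnegative costs.

*Keywords:* Traveling Salesman Problem; Circulant; Subtour patching

## 1. Introduction and circulant TSP

In the symmetric Traveling Salesman Problem (TSP), we are given a cost for each edge of the complete graph on $n\ge 3$ vertices and seek a cheapest Hamiltonian cycle. The problem is NP-hard, and there is a long tradition of finding cost structures that make it tractable [3,6].

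In *circulant TSP*, the vertices are the elements of $\mathbb Z_n$. The **length** of an edge $\{u,v\}$ is $\min\{(u-v)\bmod n,\ (v-u)\bmod n\}$, and all edges of length $k$ share a cost $c_k$, for $1\le k\le\lfloor n/2\rfloor$. The costs need not be metric.

Garfinkel [4] settled the case of prime $n$. Greco and Gerace [5,7] studied *two-stripe* instances, in which only two lengths may be used, and Gutekunst, Jin, and Williamson [9] solved these in polynomial time. Beal, Bouabida, Gutekunst, and Rustad [1] then settled the case $n=p^2$, and Gutekunst [8] applied their theorem to the edge-length polytope.

The proof in [1] draws the vertices on a twisted $p\times p$ grid. It locates the row in which a Hamiltonian path must end, tracks how the row changes as each column is traversed upward or downward, and solves a linear congruence for the number of downward columns. The closest earlier work is a criterion of Greco and Gerace [5,7] (see also [9, Proposition 2.9]): lengths $a,b$ with $\gcd(n,a,b)=1$ and $g=\gcd(n,a)>1$ admit a Hamiltonian cycle with just $g$ edges of length $b$ if
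$$(2y-g)a+gb\equiv 0 \pmod n$$
for some integer $0\le y\le g$. Deducing the theorem from it again takes an endpoint calculation for a Hamiltonian path and the solution of a congruence. We know of no other proof.

This note reproves the three theorems of [1] at full strength:

- Section 3 treats our main subject, $n=p^2$ with $p$ an odd prime. A parity observation gives a cycle with only $2p$ edges, and detours make it Hamiltonian. The grid, the endpoint calculation, and the congruence all drop out.
- Section 4 treats costs in $\{1,2\}$, without the zigzag construction and parity cases of [1].
- Section 5 proves the $10/9$ guarantee for connected two-stripe instances with nonnegative costs. One identity replaces the two-stage optimization in [1].

Our contribution lies in the arguments. The theorems are those of [1], and our tours for $n=p^2$ belong to the same family as those in [1,5,7], which Remark 3.3 shows is unavoidable. Merging cycles along an alternating cycle is standard subtour patching (see [6]), and the parity observation is a familiar fact about odd cycles. Section 2 proves the two known tools we use.

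## 2. Preliminaries: residue classes and detours

A *step* $d$ moves from a vertex $v$ to $v+d$. If $g$ divides $n$, the vertices split into $g$ residue **classes** mod $g$. An edge joins different classes exactly when $g$ does not divide its length. When $g=\gcd(n,a)$, the edges of length $a$ form one cycle on each class. We regard a doubled edge as a cycle on two vertices, a case that does not arise in Section 3.

If a walk uses an edge $uv$ of a cycle $C$, a **detour** around $C$ replaces that edge by the rest of $C$. The walk still travels from $u$ to $v$, but now visits every vertex of $C$ on the way.

All of our lower bounds come from one count, a special case of a bound of Van der Veen, Van Dal, and Sierksma [10].

**Lemma 2.1.** *Let $g>1$ divide $n$. Suppose that every edge costs at least $\alpha$, and that every edge between different classes mod $g$ costs at least $\beta\ge\alpha$. Then every Hamiltonian cycle costs at least $(n-g)\alpha+g\beta$. If $\alpha\ge0$, so does every closed walk that visits all vertices.*

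**Proof.** The cycle has $n$ steps (the walk has at least $n$), and it leaves each of the $g$ classes at least once. □

The next tool is needed only in Sections 4 and 5. It is the patching construction of Burkard and Sandholzer [2], phrased in terms of detours.

**Proposition 2.2.** *Let $C$ be a cycle whose vertex set is a nonzero subgroup $K$ of $\mathbb Z_n$. Let $b$ be a length, and let $m$ be the index of $K$ in $K+\langle b\rangle$. Then there is a cycle with vertex set $K+\langle b\rangle$ consisting of $2(m-1)$ edges of length $b$ and translates of edges of $C$.*

**Proof.** The disjoint cycles $C, C+b,\dots,C+(m-1)b$ cover $K+\langle b\rangle$. We start with $C$ and absorb the others in order. Before absorbing $C+kb$, choose an edge $uv$ of $C+(k-1)b$ that lies on the current cycle. Replace it by the path $u,\,u+b,\,v+b,\,v$, and then replace the middle edge of this path by a detour around $C+kb$. This adds two edges of length $b$. The new cycle contains $|K|-1\ge1$ edges of $C+kb$, so the process can continue. □

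## 3. Circulant TSP on a prime-squared number of vertices

**Theorem 3.1** ([1, Theorem 3.1]). *Let $n=p^2$ for a prime $p\ge3$. Let $\ell$ be a cheapest length, and let $s$ be cheapest among the lengths not divisible by $p$. Then the optimal Hamiltonian cycle has cost $(n-p)c_\ell+pc_s$.*

We first illustrate the construction.

**Example 3.2.** Let $n=25$, $\ell=10$, and $s=9$. The length-$10$ cycle through $0$ is $0,10,20,5,15,0$. Its odd arc from $5s=20$ to $0$ is $20,5,15,0$. Crossing the last edge twice more gives the five steps $10,10,10,-10,10$. Following each by a step $9$ gives the short cycle
$$0,10,\quad 19,4,\quad 13,23,\quad 7,22,\quad 6,16,\quad 0.$$
A detour between the two vertices of each pair gives the Hamiltonian cycle
$$0,15,5,20,10,\quad 19,9,24,14,4,\quad 13,3,18,8,23,\quad 7,17,2,12,22,\quad 6,21,11,1,16,\quad 0.$$

**Proof (of Theorem 3.1).** Lemma 2.1 with $g=p$ gives the lower bound. If $p\nmid\ell$, then $c_\ell=c_s$, and the length-$s$ edges form a Hamiltonian cycle attaining it. So assume $p\mid\ell$. The length-$\ell$ edges then form a $p$-cycle on each class mod $p$.

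The distinct vertices $ps$ and $0$ split their $p$-cycle into two arcs. Since $p$ is odd, one arc has an odd number of edges. Walk along it from $ps$ to $0$, and then go back and forth on its last edge until exactly $p$ steps have been taken. These steps $e_1,\dots,e_p\in\{\ell,-\ell\}$ satisfy $ps+e_1+\dots+e_p=0$. Hence the walk from $0$ with steps
$$e_1,\ s,\ e_2,\ s,\ \dots,\ e_p,\ s$$
is closed.

Since $p\nmid s$, this walk passes through the $p$ classes in turn, using one length-$\ell$ edge in each. Replace each of these edges by a detour around its class. The result is a Hamiltonian cycle with $p$ edges of length $s$ and $n-p$ edges of length $\ell$. □

The proof is also an algorithm. One scan of the costs finds $\ell$ and $s$, one trip around a $p$-cycle finds the odd arc, and the tour can then be listed. This takes $O(n)$ arithmetic operations and comparisons in total.

**Remark 3.3.** In general the shape of the tour is forced. Suppose that $p\mid\ell$ and that $\ell$ and $s$ are the unique minimizers in their definitions. Equality in Lemma 2.1 means that an optimal tour leaves each class exactly once, by an edge of length $s$, and otherwise uses only length $\ell$. It therefore visits the classes in the cyclic order $0,s,2s,\dots$ or its reverse, and it covers each class by all but one edge of that class's $p$-cycle. Thus every optimal tour is obtained by detours from an alternating cycle with $2p$ edges.

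## 4. Instances with two cost classes

**Theorem 4.1** ([1, Theorem 4.1]). *Suppose that every $c_k$ lies in $\{1,2\}$. Let $S=\{k:c_k=1\}$, and let $g$ be the greatest common divisor of $n$ and the elements of $S$. The optimal Hamiltonian cycle has cost $n$ if $g=1$, and $n+g$ if $g>1$.*

**Proof.** If $S$ is empty, then $g=n$ and every tour costs $2n$. Otherwise, take the length-$a$ cycle through $0$ for some $a\in S$, and apply Proposition 2.2 with each remaining length in $S$. This produces a cycle of cost-$1$ edges on the subgroup generated by $S$, which is the class of $0$ mod $g$. If $g=1$, this cycle is Hamiltonian and optimal.

If $g>1$, every edge between different classes costs $2$, so Lemma 2.1 gives the lower bound $n+g$. Delete an edge of our cycle, translate the resulting path to every class, and link the $g$ paths into a cycle in any way. Each link costs $2$, so the total is $(n-g)+2g=n+g$. □

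## 5. Eulerian tours on two stripes

We now allow only two lengths $i$ and $j$, with $0\le c_i\le c_j$ and $\gcd(n,i,j)=1$. The last condition says that the allowed edges form a connected graph. An *Eulerian tour* is a closed walk on these edges that visits every vertex, with repetition permitted. Let $g=\gcd(n,i)$. If $g=1$, the length-$i$ edges form an optimal tour, so we assume $g>1$.

Consider two tours.

- For $T_1$, apply Proposition 2.2 to the length-$i$ cycle through $0$, with $b=j$ and $m=g$. This gives a Hamiltonian cycle with $2(g-1)$ edges of length $j$ and $n-2(g-1)$ edges of length $i$.
- For $T_2$, start at $0$ and do the following $g$ times: take $n/g-1$ steps $i$, then one step $j$. Since $\gcd(g,j)=1$, this covers every class mod $g$ and ends in the class of $0$. Return to $0$ along a shortest path in that class's cycle. The tour has $g$ edges of length $j$ and at most $n-g+n/(2g)$ edges of length $i$.

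The tours in [1, Figs. 6 and 7] have these same edge counts. Our proof uses only the counts, so it covers those tours as well.

**Theorem 5.1** ([1, Theorem 5.1]). *Suppose that $0\le c_i\le c_j$, $\gcd(n,i,j)=1$, and $g=\gcd(n,i)>1$. The cheaper of $T_1$ and $T_2$ costs at most $10/9$ times as much as an optimal Eulerian tour.*

**Proof.** By Lemma 2.1, every Eulerian tour costs at least $L=g(c_j-c_i)+nc_i$. The costs of $T_1$ and $T_2$ exceed $L$ by at most
$$A=(g-2)(c_j-c_i)\qquad\text{and}\qquad B=\frac{nc_i}{2g},$$
respectively. If $g=2$, then $A=0$ and $T_1$ is optimal. If $g\ge3$, then
$$L=\frac{g}{g-2}\,A+2g\,B\ \ge\ \left(\frac{g}{g-2}+2g\right)\min\{A,B\}=\left(9+\frac{2(g-3)^2}{g-2}\right)\min\{A,B\}.$$
Hence $\min\{A,B\}\le L/9$, and the cheaper tour costs at most $10L/9$. □
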